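\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\fX}{\mathfrak X}
\newcommand{\F}{\mathrm F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vc}{vec}

\title{POLYNOMIAL-TIME HOMOGENEITY PURSUIT IN MATRIX REGRESSION WITH FEW OBSERVATIONS PER INDIVIDUAL}
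\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ matrix regressions whose $p\times p$ coefficient matrices have rank $r$ and share $K$-dimensional, $s$-sparse row and column spaces. Wang, Zhang, Li and Zhang (2025) require an accurate starting value and $m\gtrsim s\log(np)$ observations per individual, which is enough to fit each regression alone. We give a polynomial-time estimator that starts from zero and, for fixed ranks and signal levels, needs only $m\gtrsim1+\min(p,s^2\log p)/\sqrt n$. It covers linear and generalized linear models whose sub-Gaussian designs have unknown, individual-specific covariances. Its average squared error is of order $rK/m+\{sK+s\log(ep/s)\}/(nm)$. A matching minimax lower bound shows that the faster rate stated in the earlier paper cannot hold. In the linear model with bounded ranks, a refinement estimates the shared subspaces at the optimal rate $s\log(ep/s)/(nm)$, even when $m$ stays bounded. A lower bound for low-degree polynomials matches our sample size up to logarithmic factors.
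\end{abstract}

\noindent\textit{MSC2020 subject classifications:} Primary 62J05; secondary 62H12, 62C20.\\
\textit{Keywords:} Convex relaxation, homogeneity pursuit, incidental parameters, matrix data, minimax rate.

\section{Introduction}

\subsection{Pooling Individuals That Cannot Be Fitted Separately}

Many studies with matrix-valued covariates follow a large number of individuals and observe each of them only a few times. Wang, Zhang, Li and Zhang (2025), henceforth WZLZ, proposed a model suited to such data. Individual $i$ has its own coefficient matrix $B_i^*=C^*G_i^*R^{*\top}$. The core $G_i^*$ has low rank, and the row-sparse factors $C^*$ and $R^*$ are common to all $n$ individuals. Since few parameters belong to any one individual, the number $m$ of observations needed from each should fall as $n$ grows.

The main statistical theorem of WZLZ (Theorem 5.4, extended to generalized linear models in Theorem 5.9) does not have this feature. Its initial estimator fits every individual separately. It therefore needs $m\gtrsim s\log(np)$, and the separate fits are guaranteed only from starting values near the truth (their Corollary 3.6). For fixed ranks, the theorem states the rate $(s\log p+\log n)/(nm)$ for both the average coefficient error and the subspace error. Its proof adds $n$ individual error terms and gives only $(s\log p+n\log n)/(nm)$; see Remark~\ref{rem:false}.

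Two obstacles arise when $m$ is small. First, if the design covariance $\Sigma_i$ is unknown and varies with $i$, moment estimators see $\Sigma_i\vc(B_i^*)$, which need not be sparse or of low rank. The usual spectral initialization then fails. Second, no core can be estimated consistently when $m$ is bounded, and the errors in the cores may bias the shared factors. This paper overcomes both obstacles. Its contributions are as follows.

\begin{enumerate}
\item We solve $O(\log m)$ convex programs, starting from zero, and obtain the rate $rK/m+\{sK+s\log(ep/s)\}/(nm)$ in linear and generalized linear models (Theorem~\ref{thm:main}). The ranks may grow. For fixed ranks and signal levels, the requirement is
\begin{equation}\label{eq:headline}
m\gtrsim1+\frac{\min\{p,\ s^2\log(ep)\}}{\sqrt n}.
\end{equation}
\item In the linear model with bounded ranks, we estimate the shared subspaces at the rate $s\log(ep/s)/(nm)$, with no term of order $1/m$ (Theorem~\ref{thm:refine} and Corollary~\ref{cor:linear}). If an accurate starting value is available, $m\gtrsim1+s\log(ep/s)/n$ suffices.
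\item We prove that both rates are minimax optimal (Theorem~\ref{thm:minimax}). We also prove that low-degree polynomials cannot detect the signal when $m$ is smaller than the second term of \eqref{eq:headline} by logarithmic factors (Theorem~\ref{thm:lowdeg}).
\end{enumerate}

\subsection{Related Literature}

Apart from WZLZ, the closest work is Agterberg (2026). There, symmetric low-rank matrices with a common eigenspace are observed directly, with independent homoskedastic noise in every entry. That paper obtains the optimal subspace rate and a low-degree threshold which, for noise variance $1/m$, reads $m\asymp p/\sqrt n$. The dense branch of \eqref{eq:headline} is thus the regression analogue of a known threshold. Sparsity, unknown designs and nonlinear links are outside that model, and its spectral initialization relies on isotropic noise.

Shared subspaces for vector covariates have been studied by Tripuraneni et al.\ (2021), Thekumparampil et al.\ (2021), Boursier et al.\ (2022), Niu et al.\ (2024) and Cai et al.\ (2026), among others. After vectorization, their bounds involve $p^2$ in place of $s\log(ep/s)$. Under unknown heterogeneous covariances, Niu et al.\ estimate the span of the vectors $\Sigma_i\vc(B_i^*)$. Cai et al.\ estimate the span of the coefficients themselves in the linear model, but need more observations per task than covariates. For a single low-rank tensor, Zhang et al.\ (2020) and Luo and Zhang (2024) fit least squares on a tangent space after a spectral start. Our local constraints are of the same type.

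Our relaxation combines several known devices. Optimizing over a positive semidefinite matrix shared by all tasks is due to Argyriou et al.\ (2008). An entrywise $\ell_1$ bound on such a matrix comes from sparse principal component analysis (d'Aspremont et al., 2007). To express the Kronecker structure, we use the realignment criterion of quantum information theory (Chen and Wu, 2003; Rudolph, 2005). The random matrix that results also appears in Hopkins et al.\ (2015), and we bound it by the moment method of Haagerup and Thorbj{\o}rnsen (1999). The new step is to apply the relaxation only to the second-order remainder of a tangent expansion. Its looseness then affects the required sample size but not the rate. Our refinement projects out individual coefficients, as is done for panel data (Chamberlain, 1992).

\subsection{Notation}

For a matrix, $\|\cdot\|$, $\|\cdot\|_\F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. The entrywise norms are $\|\cdot\|_1$ and $\|\cdot\|_\infty$, and $\|\cdot\|_{2,1}$ is the sum of the Euclidean norms of the rows. The map $\vc$ stacks rows. A tensor $\cA$ is a list of $p\times p$ slices $A_1,\dots,A_n$. Its unfoldings are $\cA_{(1)}=[A_1,\dots,A_n]$ and $\cA_{(2)}=[A_1^\top,\dots,A_n^\top]$, and $\|\cA\|_n^2=n^{-1}\sum_i\|A_i\|_\F^2$. Sets are written in sans serif, and their sums are Minkowski sums. The constants $c,C$ may change from line to line, and $x\lesssim y$ means $x\le Cy$.

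\subsection{Outline of the Paper}

Section~\ref{sec:model} states the model and builds the relaxation. Section~\ref{sec:method} gives the estimator and the main theorem. Section~\ref{sec:refine} treats the shared subspaces, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:disc} lists what remains open. All proofs are in the appendices.

\section{Model Framework}\label{sec:model}

\subsection{Shared Sparse Subspaces}

We observe independent pairs $(X_{ij},Y_{ij})\in\R^{p\times p}\times\R$ for $i\le n$ and $j\le m$. Rectangular covariates can be made square by padding them with independent standard normal entries. The loss is
\[
\cL(\cB)=\frac1{nm}\sum_{i,j}\bigl\{g(\ip{X_{ij}}{B_i})-Y_{ij}\ip{X_{ij}}{B_i}\bigr\},
\]
where $g$ is known and $g''$ is continuous and positive. The linear model has $g(x)=x^2/2$, and the logistic model has $g(x)=\log(1+e^x)$.

Fix $1\le r\le K\le s\le p$. Let $\mathsf B$ be the set of tensors whose slices have rank at most $r$, and whose two unfoldings each have rank at most $K$ and at most $s$ nonzero rows.

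\begin{assumption}[Design and Noise]\label{as:design}
Put $\varepsilon_{ij}=Y_{ij}-g'(\ip{X_{ij}}{B_i^*})$. There are $\kappa,\alpha,\sigma>0$ such that, for all matrices $A$ and all real $t$,
\[
\E e^{\ip{X_{ij}}A}\le e^{\kappa^2\|A\|_\F^2/2},\qquad
\E\ip{X_{ij}}A^2\ge\alpha\|A\|_\F^2,\qquad
\E[e^{t\varepsilon_{ij}}\mid X_{ij}]\le e^{\sigma^2t^2/2}.
\]
\end{assumption}

\begin{assumption}[Bounded Coefficients]\label{as:bounded}
$\cB^*\in\mathsf B$ and $\max_i\|B_i^*\|_\F\le b$.
\end{assumption}

\begin{assumption}[Pooled Signal]\label{as:signal}
For some $0<\lambda\le b^2$, every nonzero singular value of $\cB^*_{(1)}$ and $\cB^*_{(2)}$ is at least $\sqrt{n\lambda}$.
\end{assumption}

The design distributions are unknown and may all differ. Binary responses satisfy the noise condition with $\sigma=1/2$. Unlike WZLZ, we need no lower bound on the signal of any individual. In two respects we assume more. Their sub-Gaussian condition is written only for rank-one $A$, and for $r>1$ their signal condition bounds $\|B_i^*\|_\F^2$ only on average.

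Write $\tau^2=\sigma^2+b^2$ and $\mu=\tau^2/\lambda\ge1$, and define
\begin{equation}\label{eq:dims}
\begin{aligned}
D&=sK+s\log(ep/s),&\qquad d&=rK+D/n,\\
\nu&=\min\{p,s^2\log(ep)\},&\qquad \bar d&=K^2+2K\nu/\sqrt n.
\end{aligned}
\end{equation}
Here $d$ is the effective number of parameters per individual, and $\bar d$ is its counterpart for the relaxation. Since $D\le2K\nu$, we have $d\le\bar d$ and $D\le\sqrt n\,\bar d$.

\subsection{Convex Localization}

For a $p^2\times p^2$ matrix $W$, define its realignment by $W^\sharp_{(k,k'),(l,l')}=W_{(k,l),(k',l')}$. Then $(P\otimes Q)^\sharp=\vc(P)\vc(Q)^\top$ and $\{\vc(Z)\vc(Z)^\top\}^\sharp=Z\otimes Z$. Let
\begin{align*}
\mathsf W&=\{W:\ 0\preceq W\preceq I,\ \tr W\le4K^2,\ \|W^\sharp\|_*\le2K,\ \|W\|_1\le8Ks^2\},\\
\mathsf V&=\Bigl\{\cA:\ \vc(A_i)=W^{1/2}h_i\text{ for all }i,\text{ for some }W\in\mathsf W\text{ and }\textstyle\sum_i\|h_i\|_2^2\le n\Bigr\}.
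\end{align*}
The conditions $a=W^{1/2}h$ and $\|h\|_2^2\le t$ can be met if and only if $\bigl(\begin{smallmatrix}W&a\\a^\top&t\end{smallmatrix}\bigr)\succeq0$. Hence $\mathsf V$ is a symmetric convex set with a semidefinite description of polynomial size. Its elements have $\|\cA\|_n\le1$.

The second set describes first-order perturbations of a given $\cB\in\mathsf B$. Let $P_\ell$ be the projection onto the column space of $\cB_{(\ell)}$. Put $\mathsf T(\cB)=\mathsf T_0+\mathsf T_1+\mathsf T_2$, where
\begin{align*}
\mathsf T_0&=\bigl\{\cA:\ \|\cA\|_n\le1,\ A_i=P_1A_iP_2\text{ for all }i,\ \textstyle\sum_i\|A_i\|_*^2\le2rn\bigr\},\\
\mathsf T_\ell&=\bigl\{\cA:\ \|\cA\|_n\le1,\ \cA_{(\ell)}=M\cB_{(\ell)}\text{ for some }M,\ \|\cA_{(\ell)}\|_{2,1}^2\le2sn\bigr\},\qquad\ell=1,2.
\end{align*}
Finally, let $\mathsf S=\{\cA\in\mathsf B:\|\cA\|_n\le1\}$.

\begin{proposition}[Convex Localization]\label{prop:local}
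Let $\cB,\cB^*\in\mathsf B$ and $\|\cB-\cB^*\|_n\le\omega$. Then
\[
\mathsf T(\cB)\subset9\conv(\mathsf S)\qquad\text{and}\qquad\cB^*\in\cB+\omega\mathsf T(\cB)+2\zeta\mathsf V
\]
with $\zeta=\omega$. Under Assumption~\ref{as:signal}, one may take $\zeta=\min(\omega,\omega^2/\sqrt\lambda)$.
\end{proposition}

Thus the truth lies in an explicit convex set. Its first part is statistically no larger than the model. Its second part is larger, but shrinks quadratically in $\omega$.

\section{Estimation Methodology}\label{sec:method}

\subsection{Fitting and Rounding}

We map an arbitrary tensor into $\mathsf B$ by five successive projections. Keep the $s$ rows of largest norm in the first unfolding, and then in the second. Take the best rank-$K$ approximation of the first unfolding, and then of the second. Finally, take the best rank-$r$ approximation of each slice. Call this map $\mathrm{Round}$.

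\begin{algo}[Localized Convex Fitting]\label{alg:main}
\ \\
\textbf{Input:} $(r,K,s)$, $b$, $\lambda$, a constant $C_*$ and a target radius $\omega_*$.\\
Set $\cB^{(0)}=0$, $\omega_t=2^{-t}b$ and $\zeta_t=\min(\omega_t,\omega_t^2/\sqrt\lambda)$, with $\zeta_t=\omega_t$ if $\lambda=0$.\\
\textbf{For} $t=0,1,\dots$, as long as $\omega_t\ge\omega_*$:
\begin{enumerate}
\item Let $\widetilde\cB$ minimize $\cL$, up to an additive error $\omega_t^2/C_*$, over
\[
\bigl\{\cB\in\cB^{(t)}+\omega_t\mathsf T(\cB^{(t)})+2\zeta_t\mathsf V:\ \max_i\|B_i\|_\F\le2b\bigr\}.
\]
If this set is empty, stop.
\item Set $\cB^{(t+1)}=\mathrm{Round}(\widetilde\cB)$.
\end{enumerate}
\textbf{Output:} the last iterate $\widehat\cB$.
\end{algo}

Every iteration uses the whole sample. Step 1 minimizes a convex function over a bounded set with a semidefinite description of size polynomial in $n$ and $p$. The ellipsoid method solves it in polynomial time, counting real arithmetic operations and evaluations of $g$ and $g'$.

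\subsection{Statistical Guarantees}

In this section, constants depend only on $\kappa$, $\alpha$ and $\gamma=\min_{|x|\le2M_0b}g''(x)$, where $M_0$ depends only on $(\kappa,\alpha)$. In the linear model $\gamma=1$.

\begin{theorem}[Global Convergence with Few Observations]\label{thm:main}
Let Assumptions~\ref{as:design} and \ref{as:bounded} hold, and let $C_*$ be a sufficiently large constant. In each case below, Algorithm~\ref{alg:main} runs at most $1+\log_4m$ iterations, and the bound holds with probability at least $1-4e^{-\sqrt{n+D}}$.
\begin{enumerate}
\item[(a)] Let Assumption~\ref{as:signal} hold, let $m\ge C_*^2\mu\bar d$, and take $\omega_*=C_*\tau\sqrt{d/m}$. Then
\[
\frac1n\sum_{i=1}^n\|\widehat B_i-B_i^*\|_\F^2\le C_*^2\tau^2\left\{\frac{rK}m+\frac{sK+s\log(ep/s)}{nm}\right\}.
\]
\item[(b)] Without Assumption~\ref{as:signal}, and for any $m$, take $\lambda=0$ and $\omega_*=C_*\tau\sqrt{\bar d/m}$. Then
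\[
\frac1n\sum_{i=1}^n\|\widehat B_i-B_i^*\|_\F^2\le C_*^2\tau^2\left\{\frac{K^2}m+\frac{2K\nu}{m\sqrt n}\right\}.
\]
\end{enumerate}
\end{theorem}

When $K$ and $\mu$ are bounded, the condition in (a) is \eqref{eq:headline}. A constant number of observations per individual then suffices as soon as $n\gtrsim\min\{p^2,s^4\log^2(ep)\}$, and there is no upper limit on $n$. In that range, part (b) gives the same rate with no signal condition.

The proof shows that one iteration has squared error at most a constant times
\[
\omega_t\,\tau\sqrt{d/m}+\omega_t^2\sqrt{\mu\bar d/m}.
\]
The dimension $\bar d$ of the relaxation therefore governs only the contraction factor, while the fixed point depends on $d$.

\subsection{Rank Selection}

The inputs $r$ and $K$ need only be upper bounds. Let $K_\ell=\rank(\cB^*_{(\ell)})$ and $r^*=\max_i\rank(B_i^*)$. Let $C^*$ and $R^*$ be orthonormal bases of the column spaces of $\cB^*_{(1)}$ and $\cB^*_{(2)}$. For $U\in\R^{p\times K_1}$ and $V\in\R^{p\times K_2}$ with orthonormal columns, the squared $\sin\Theta$ loss is
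\[
\rho(U,V)^2=\|(I-UU^\top)C^*\|_\F^2+\|(I-VV^\top)R^*\|_\F^2.
\]

\begin{corollary}[Ranks and Preliminary Subspaces]\label{cor:rank}
Suppose $m\ge9C_*^2\mu\bar d$. On the event of Theorem~\ref{thm:main}(a), the following hold.
\begin{enumerate}
\item[(i)] $K_\ell$ is the number of singular values of $\widehat\cB_{(\ell)}$ above $\sqrt{n\lambda}/2$.
\item[(ii)] If $\sum_i\sigma_{r^*}^2(B_i^*)\ge n\lambda$, then $r^*$ is the number of $k$ with $\sum_i\sigma_k^2(\widehat B_i)>n\lambda/4$. Here $\sigma_k$ denotes the $k$th singular value.
\item[(iii)] The leading $K_1$ and $K_2$ left singular vectors $U,V$ of the two unfoldings of $\widehat\cB$ have at most $s$ nonzero rows, and $\rho(U,V)^2\le8C_*^2\mu d/m$.
\end{enumerate}
\end{corollary}

In particular, the ranks can be selected consistently with $m$ bounded.

\section{Shared Subspaces in Linear Trace Regression}\label{sec:refine}

\subsection{Projecting Out the Individual Cores}

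The bound in Corollary~\ref{cor:rank}(iii) does not vanish when $n$ grows and $m$ is fixed. We now remove this floor in the linear model. Throughout this section, $K_1,K_2\ge1$, $K=\max(K_1,K_2)$, and $\mu\le\mu_0$ for a constant $\mu_0$. The ranks are then bounded, because $K\lambda\le b^2$. Constants may depend on $(\kappa,\alpha,\mu_0)$. The noise may be arbitrarily small, and we write $\Lambda=\log(e+b/\sigma)$.

Given $(U,V)$ and some observations from one individual, the \emph{core fit} $\widehat G$ minimizes $\sum_j(Y_{ij}-\ip{X_{ij}}{UGV^\top})^2$ over $\|G\|_\F\le b$. A \emph{block} consists of $2m_0$ observations from one individual, where $m_0$ is a constant. For block $k$, compute $\widehat G_k$ from the first half. Let $y_k\in\R^{m_0}$ be the responses in the second half, and let $\fX_k:\R^{p\times p}\to\R^{m_0}$ be the design map of that half. Let $\Pi_k$ project onto the orthogonal complement of $\fX_k(\mathsf F)$, where $\mathsf F=\{UGV^\top:G\in\R^{K_1\times K_2}\}$.

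For a pair $a=(A_1,A_2)\in\R^{p\times K_1}\times\R^{p\times K_2}$, put $\|a\|^2=\|A_1\|_\F^2+\|A_2\|_\F^2$ and
\begin{align*}
T_ka&=A_1\widehat G_kV^\top+U\widehat G_kA_2^\top,\\
\mathsf A&=\bigl\{a:\ \|a\|\le1,\ U^\top A_1=0,\ V^\top A_2=0,\ \max_\ell\|A_\ell\|_{2,1}\le\sqrt{2s}\bigr\}.
\end{align*}

\begin{algo}[Subspace Refinement]\label{alg:refine}
\ \\
\textbf{Input:} a start $(U,V)$, a level $u\ge D$, the values $s,b,\sigma,\lambda$, and constants $m_0,\delta_0,C_1$.\\
Form $N=n\lfloor m/(2m_0)\rfloor$ disjoint blocks. Put $\delta_t=2^{-t}\delta_0$, and let $J$ be the number of $t\ge0$ with $\delta_t^2\ge8C_1\sigma^2u/(\lambda N)$. For $t<J$, put
\[
u_t=u+J-t,\qquad N_t=C_1u_t\{1+\sigma^2/(\lambda\delta_t^2)\}.
\]
Independently assign each block to at most one group, choosing group $t$ with probability $N_t/N$.\\
\textbf{For} $t=0,\dots,J-1$:
\begin{enumerate}
\item Let $(\widehat A_1,\widehat A_2)$ minimize $\sum_{k\in\text{group }t}\|\Pi_k(y_k-\fX_kT_ka)\|_2^2$ over $a\in2\delta_t\mathsf A$.
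\item Keep the $s$ rows of largest norm in $U+\widehat A_1$ and in $V+\widehat A_2$. Orthonormalize the columns to obtain the new $(U,V)$.
\end{enumerate}
\textbf{Output:} the last pair $(\widehat C,\widehat R)$.
\end{algo}

The projection $\Pi_k$ removes the main effect of the core exactly. The error of $\widehat G_k$ then enters only through its product with the current subspace error.

\subsection{Convergence Rates}

\begin{theorem}[Subspace Rate]\label{thm:refine}
In the linear model, let Assumptions~\ref{as:design}--\ref{as:signal} hold with $\mu\le\mu_0$. There are constants $m_0,\delta_0,C_1,C$ with the following property. Suppose that the start is independent of the data, that $U$ and $V$ have at most $s$ nonzero rows each, and that $\rho(U,V)\le\delta_0$. If $m\ge2m_0$ and $nm\ge Cu\Lambda^2$, then Algorithm~\ref{alg:refine} is well defined and, with probability at least $1-2e^{-u}$,
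\[
\rho(\widehat C,\widehat R)^2\le C\,\frac{\sigma^2}\lambda\cdot\frac u{nm}.
\]
\end{theorem}

With $u=D$ and $b\asymp\sigma$, the requirement is $m\gtrsim1+s\log(ep/s)/n$, against $m\gtrsim s\log(np)$ in WZLZ. The start needs only constant accuracy, and only for the shared factors.

To dispense with the start, split each individual's sample into three equal parts. Apply Algorithm~\ref{alg:main} and Corollary~\ref{cor:rank} to the first part, and Algorithm~\ref{alg:refine} to the second. Compute the core fits on the third, and set $\check B_i=\widehat C\widehat G_i\widehat R^\top$.

\begin{corollary}[Linear Model without a Starting Value]\label{cor:linear}
In the linear model, let Assumptions~\ref{as:design}--\ref{as:signal} hold with $\mu\le\mu_0$. Let $m\ge C\Lambda^2(1+\nu/\sqrt n)$ and $D\le u\le D+n$. With probability at least $1-4e^{-\sqrt{n+D}}-2e^{-u}$,
\[
\rho(\widehat C,\widehat R)^2\lesssim\frac{\sigma^2u}{\lambda nm},\qquad
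\max_i\E\bigl[\|\check B_i-B_i^*\|_\F^2\bigm|\widehat C,\widehat R\bigr]\lesssim\sigma^2\left\{\frac1m+\frac{s\log(ep/s)}{nm}\right\}.
\]
\end{corollary}

The choice $u=D\asymp s\log(ep/s)$ gives the subspace rate in the abstract. Both bounds are proportional to the noise variance, and the second holds for every individual.

\section{Statistical and Computational Limits}\label{sec:lower}

In this section the covariates have independent standard normal entries.

\subsection{Minimax Lower Bounds}

\begin{theorem}[Minimax Lower Bounds]\label{thm:minimax}
Consider the linear model with $N(0,\sigma^2)$ noise, or the logistic model with $\sigma=1/2$. Suppose $2K\le s$, $K\le nr$, $\lambda=b^2/(32K)$ and $m\ge\sigma^2d/\lambda$. There is an absolute constant $c>0$ such that
\[
\inf_{\widehat\cB}\sup_{\cB^*}\mathbb P\Bigl(\|\widehat\cB-\cB^*\|_n^2\ge\frac{c\sigma^2d}m\Bigr)\ge c,\qquad
\inf_{\widehat C,\widehat R}\sup_{\cB^*}\mathbb P\Bigl(\rho(\widehat C,\widehat R)^2\ge\frac{c\sigma^2D}{\lambda nm}\Bigr)\ge c.
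\]
The suprema are over tensors that satisfy Assumptions~\ref{as:bounded} and \ref{as:signal} and have $K_1=K_2=K$.
\end{theorem}

On this class, the rate in Theorem~\ref{thm:main}(a) is optimal in all of $(n,m,p,s,K,r)$ whenever $b\lesssim\sigma$. This includes logistic regression with bounded $b$. For bounded ranks, the rates in Corollary~\ref{cor:linear} with $u=D$ are also optimal when $\sigma$ is much smaller than $b$.

\begin{remark}[The Rate Stated by WZLZ]\label{rem:false}
Fix $p,s,r,K,b,\sigma$, and let $n\to\infty$ with $m\gtrsim s\log(np)$. The tensors that give the term $rK/m$ in our proof satisfy the signal assumptions of WZLZ. The average error $(s\log p+\log n)/(nm)=o(1/m)$ stated in their Theorems 5.4 and 5.9 is therefore unattainable. In their proof, the gradient noise $\sum_i(\xi_{1i}+\xi_{2i})$ is bounded by order $nm\log n$, and the factor $n$ is missing from the final statement.
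\end{remark}

\subsection{A Low-Degree Lower Bound}

Let $r=K=1$ and $\lambda=b^2$. Draw $v_1,v_2$ independently and uniformly from the vectors with exactly $s$ nonzero entries, each equal to $\pm s^{-1/2}$. Draw independent random signs $e_1,\dots,e_n$. Under $\mathbb P$, the data follow the linear model with $B_i^*=be_iv_1v_2^\top$ and $N(0,\sigma^2)$ noise. Under $\mathbb Q$, they follow it with $\cB^*=0$ and $N(0,\tau^2)$ noise. This is a sparse regression version of the testing problem in Agterberg (2026).

\begin{theorem}[Low-Degree Lower Bound]\label{thm:lowdeg}
Let $f$ be a polynomial of degree at most $L$ in the data. If
\[
x=\frac{L^2m\sqrt n}{\mu\min(p,s^2)}<1,\qquad\text{then}\qquad
(\E_{\mathbb P}f-\E_{\mathbb Q}f)^2\le\frac{x^2}{1-x^2}\operatorname{Var}_{\mathbb Q}(f).
\]
\end{theorem}

An estimator with error below $b/2$ under both laws distinguishes them, by comparing $\|\widehat\cB\|_n$ with $b/2$. Theorem~\ref{thm:main}(a) supplies one when $m\ge C\mu(1+\nu/\sqrt n)$. Theorem~\ref{thm:lowdeg} shows that polynomials of polylogarithmic degree fail once $m$ is below $\mu\nu/\sqrt n$ by a polylogarithmic factor. Such bounds are standard evidence of computational hardness (Kunisky et al., 2019), but they do not rule out all polynomial-time algorithms. For small $n$, condition \eqref{eq:headline} can exceed $s\log(np)$. The theorem indicates that this is the price of having no starting value.

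\section{Conclusion and Discussion}\label{sec:disc}

Shared subspaces reduce the number of observations needed from each individual, down to a constant. This reduction is available in polynomial time, from a zero start, and under unknown heterogeneous designs.

Three questions remain open. The rate in Theorem~\ref{thm:main}(a) is sharp in the ranks, but we do not claim this for the sample size condition. For nonlinear links, our subspace bound is that of Corollary~\ref{cor:rank}, which keeps a term of order $1/m$. Finally, the relaxation has a $p^2\times p^2$ matrix variable, so large problems would need a faster solver. We have not run numerical experiments.

\appendix

\section{Standard Tools}

Write $\|\cdot\|_{L^q}$ for the $L^q$ norm of a random variable, with $q\ge1$. By Markov's inequality, a variable exceeds $e$ times this norm with probability at most $e^{-q}$.

\paragraph{(F1) Sub-Gaussian comparison.} Suppose $\E e^{\ip\xi x}\le e^{\kappa^2\|x\|_2^2/2}$ for all $x$, and let $z$ be standard Gaussian. With suprema over any bounded set,
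\[
\bigl\|\sup|\ip\xi x|\bigr\|_{L^q}\le C\kappa\bigl(\E\sup|\ip zx|+\sqrt q\,\sup\|x\|_2\bigr)\le C'\kappa\bigl\|\sup|\ip zx|\bigr\|_{L^q}.
\]
The first inequality is the tail form of the majorizing measure theorem (Talagrand, 2014, Theorems 2.2.27 and 2.4.1; Vershynin, 2018, Section 8.6). The second follows from $\|\ip zx\|_{L^q}\asymp\sqrt q\|x\|_2$.

\paragraph{(F2) Symmetrization and contraction.} Let the $X_k$ be independent, and let $\phi_k(X_k,\cdot)$ be $L$-Lipschitz and vanish at zero. Write $\phi_k^x=\phi_k(X_k,\ip{X_k}x)$. With independent random signs $e_k$,
\[
\Bigl\|\sup_x\Bigl|\sum_k(\phi_k^x-\E\phi_k^x)\Bigr|\Bigr\|_{L^q}\le4L\Bigl\|\sup_x\Bigl|\sum_ke_k\ip{X_k}x\Bigr|\Bigr\|_{L^q}
\]
(Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12).

\paragraph{(F3) Gaussian concentration.} An $L$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\|f-\E f\|_{L^q}\lesssim L\sqrt q$. The maximum of $N$ such functions has mean at most $\max\E f+CL\sqrt{\log N}$. A $k\times k$ standard Gaussian matrix has $\E\|Z\|\le2\sqrt k$.

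\paragraph{(F4) Bernstein's inequality.} A sum of $N$ independent centered variables with sub-exponential norms at most $L$ is bounded by $CL(\sqrt{Nv}+v)$ in absolute value, with probability at least $1-2e^{-v}$. With a $1/4$-net, this has the following consequence. Let $\fX$ be the design map of $m'$ observations, and fix a space of matrices of dimension at most $cm'$. With probability at least $1-2e^{-cm'}$, every $A$ in that space satisfies $\|\fX A\|_2^2\ge\alpha m'\|A\|_\F^2/2$. See Vershynin (2018) for (F3) and (F4).

\paragraph{(F5) Sorted pieces.} Sort the entries of a vector $x$ by decreasing magnitude, and cut them into consecutive pieces $x^{(1)},x^{(2)},\dots$ of $k$ entries. Since $\|x^{(j+1)}\|_2\le\|x^{(j)}\|_1/\sqrt k$, we have $\sum_j\|x^{(j)}\|_2\le\|x\|_2+\|x\|_1/\sqrt k$; see Plan and Vershynin (2013).

\section{Global Convergence Analysis}

\subsection{Proof of Theorem~\ref{thm:main}}

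Take $C_*\ge1$. The iteration count follows from $\omega_*\ge b/\sqrt m$. In case (a), $m\ge\bar d$. In case (b), if $m<\bar d$, then $\omega_*>b$, the output is zero, and the bound is trivial. So assume $m\ge\bar d$, which gives $D\le m\sqrt n$. Put $q=\sqrt{n+D}$.

The proof has four steps. The first two control the noise and the curvature on deterministic sets, the third treats rounding, and the fourth is an induction. We use the widths $w_a$ bounded in Lemma~\ref{lem:width} below.

\medskip\noindent\textit{Step 1.} (Noise)

\noindent Let $\xi(\cA)=(nm)^{-1}\sum_{i,j}\varepsilon_{ij}\ip{X_{ij}}{A_i}$, and let $\mathsf K$ be $\mathsf S$ or $\mathsf V$. Apply (F1) conditionally on the covariates. At the cost of a constant in the $L^q$ norm, this replaces $\varepsilon_{ij}$ by $\sigma z_{ij}$, where the $z_{ij}$ are independent standard normals, independent of the covariates.

Put $a_i^2=m^{-1}\sum_jz_{ij}^2$. Given $z$, the matrices $(a_i\sqrt m)^{-1}\sum_jz_{ij}X_{ij}$ are independent and $\kappa$-sub-Gaussian. A second application of (F1) gives
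\[
\Bigl\|\sup_{\mathsf K}|\xi|\Bigr\|_{L^q}\lesssim\frac\sigma{\sqrt{nm}}\bigl\|w_a(\mathsf K)+\sqrt q\,a_{\max}\bigr\|_{L^q}.
\]
As functions of $z$, each $a_i$ is $m^{-1/2}$-Lipschitz, and $\bar a=(n^{-1}\sum_ia_i^4)^{1/4}$ is $(m\sqrt n)^{-1/2}$-Lipschitz. Both have bounded means. Since $\log n\le q\le2m\sqrt n$, (F3) yields
\[
\|\bar a\|_{L^q}\lesssim1,\qquad\|a_{\max}\|_{L^q}^2\lesssim1+q/m.
\]
Moreover, $(D+q)(1+q/m)\le D+q+q\sqrt n+q^2\le4(n+D)\le4nd$. By Lemma~\ref{lem:width}, with probability at least $1-2e^{-q}$,
\begin{equation}\label{eq:noise}
\sup_{\mathsf S}|\xi|\lesssim\sigma\sqrt{d/m},\qquad\sup_{\mathsf V}|\xi|\lesssim\sigma\sqrt{\bar d/m}.
\end{equation}

\medskip\noindent\textit{Step 2.} (Curvature)

\noindent For each $t$ with $\omega_t\ge\omega_*$, define the deterministic set
\[
\mathsf D_t=\bigl\{\Delta\in18\omega_t\conv(\mathsf S)+4\zeta_t\mathsf V:\ \max_i\|\Delta_i\|_\F\le3b\bigr\}.
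\]
Its elements satisfy $\|\Delta\|_n\le22\omega_t$. For $\Delta\in\mathsf D_t$, write $\eta_{ij}=\ip{X_{ij}}{B_i^*}$, $x_{ij}=\ip{X_{ij}}{\Delta_i}$ and
\[
\phi_{ij}=\mathbf 1\{|\eta_{ij}|\le M_0b\}\min(x_{ij}^2,M_0^2b^2).
\]
The function $x\mapsto g(\eta+x)-g(\eta)-g'(\eta)x$ is nonnegative and increases as $x$ moves away from zero. It is at least $\gamma x^2/2$ when $|\eta|,|x|\le M_0b$. Hence
\begin{equation}\label{eq:breg}
\cL(\cB^*+\Delta)-\cL(\cB^*)\ge\frac\gamma{2nm}\sum_{i,j}\phi_{ij}-\xi(\Delta).
\end{equation}
Each of the events $|\eta_{ij}|>M_0b$ and $|x_{ij}|>M_0b$ has probability at most $2e^{-M_0^2/(18\kappa^2)}$. Also $\E x_{ij}^4\le16\kappa^4\|\Delta_i\|_\F^4$. By the Cauchy--Schwarz inequality, for a large enough $M_0=M_0(\kappa,\alpha)$,
\[
\E\phi_{ij}\ge\bigl(\alpha-8\kappa^2e^{-M_0^2/(36\kappa^2)}\bigr)\|\Delta_i\|_\F^2\ge\frac\alpha2\|\Delta_i\|_\F^2.
\]

As a function of $x_{ij}$, $\phi_{ij}$ is $2M_0b$-Lipschitz and vanishes at zero. Put $q_t=nm\omega_t^2/(C_*\tau)^2$. Apply (F2) with exponent $q_t$, then (F1) to the $\kappa$-sub-Gaussian matrices $m^{-1/2}\sum_je_{ij}X_{ij}$, and then Lemma~\ref{lem:width} with all weights equal to one. With probability at least $1-e^{-q_t}$, every $\Delta\in\mathsf D_t$ satisfies
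\begin{equation}\label{eq:curv}
\frac1{nm}\sum_{i,j}\phi_{ij}\ge\frac\alpha2\|\Delta\|_n^2-\frac{Cb}{\sqrt m}\Bigl(\omega_t\sqrt d+\zeta_t\sqrt{\bar d}+\omega_t\sqrt{q_t/n}\Bigr).
\end{equation}
Consecutive $q_t$ differ by a factor of four, and all are at least $nd\ge q$. So $\sum_te^{-q_t}\le2e^{-q}$. From now on, assume \eqref{eq:noise} and \eqref{eq:curv} for all these $t$.

\medskip\noindent\textit{Step 3.} (Rounding)

\noindent Each of the five operations in $\mathrm{Round}$ returns a nearest point in a set containing $\cB^*$. It therefore at most doubles the distance to $\cB^*$, and
\begin{equation}\label{eq:round}
\|\mathrm{Round}(\cA)-\cB^*\|_n\le32\|\cA-\cB^*\|_n.
\end{equation}
The second operation keeps the zero rows created by the first. The last three do not enlarge the column space of either unfolding. Thus $\mathrm{Round}(\cA)\in\mathsf B$.

\medskip\noindent\textit{Step 4.} (Induction)

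\noindent We show that $\cB^{(t)}\in\mathsf B$ and $\|\cB^{(t)}-\cB^*\|_n\le\omega_t$. This holds for $t=0$. Suppose it holds at some $t$ with $\omega_t\ge\omega_*$. By Proposition~\ref{prop:local}, $\cB^*$ is feasible in iteration $t$, and $\Delta=\widetilde\cB-\cB^*$ belongs to $\mathsf D_t$. Therefore $\cL(\widetilde\cB)\le\cL(\cB^*)+\omega_t^2/C_*$. Combining this with \eqref{eq:noise}--\eqref{eq:curv} gives
\[
\|\Delta\|_n^2\le C\Bigl\{\tau\omega_t\sqrt{d/m}+\tau\zeta_t\sqrt{\bar d/m}+\tau\omega_t\sqrt{q_t/(nm)}+\omega_t^2/C_*\Bigr\},
\]
where $C$ does not depend on $C_*$.

Each term in braces is at most $\omega_t^2/C_*$. For the first, this follows from $\omega_t\ge\omega_*$, and for the third from the definition of $q_t$. In case (a), the second is at most $\omega_t^2\sqrt{\mu\bar d/m}\le\omega_t^2/C_*$. In case (b), it equals $\omega_t\omega_*/C_*$. For large $C_*$ we obtain $\|\Delta\|_n\le\omega_t/64$, and \eqref{eq:round} completes the induction. The last iterate has error below $\omega_*$, which is the claim.\qed

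\subsection{Proofs of Proposition~\ref{prop:local} and Corollary~\ref{cor:rank}}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Let $\cA\in\mathsf T_1$, so that $A_i=MB_i$. Keeping any $s$ rows of $\cA_{(1)}$ gives a tensor with slices $M'B_i$, where $M'$ has at most $s$ nonzero rows. Such a tensor lies in $\mathsf B$. Applying (F5) to the row norms shows that $\cA\in(1+\sqrt2)\conv(\mathsf S)$. The same holds for $\mathsf T_2$.

For $\cA\in\mathsf T_0$, apply (F5) with $k=r$ to the singular values of each slice. This writes $A_i$ as a convex combination of matrices $H=P_1HP_2$ with rank at most $r$ and $\|H\|_\F\le\|A_i\|_\F+\|A_i\|_*/\sqrt r$. Taking the product of the convex weights over $i$ again gives $\cA\in(1+\sqrt2)\conv(\mathsf S)$. The first assertion follows.

For the second, put $\Delta=\cB^*-\cB$. Let $Q_\ell$ project onto the row space of $\cB_{(\ell)}$, and write $P^\perp=I-P$. Define tensors $\cA^0,\cA^\ell,\cE^\ell$ by
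\[
A_i^0=P_1\Delta_iP_2,\qquad\cA^\ell_{(\ell)}=P_\ell^\perp\Delta_{(\ell)}Q_\ell,\qquad\cE^\ell_{(\ell)}=P_\ell^\perp\Delta_{(\ell)}Q_\ell^\perp,\qquad\ell=1,2.
\]
All have norm at most $\omega$. For some matrices $M_1,M_2$, we have $A_i^1=M_1B_i$ and $A_i^2=B_iM_2^\top$. In particular $P_1A_i^2=A_i^2$, and so
\[
\Delta_i=P_1\Delta_iP_2+P_1^\perp\Delta_i+P_1\Delta_iP_2^\perp=A_i^0+A_i^1+A_i^2+E_i,\qquad E_i=E_i^1+P_1E_i^2.
\]

Let $\mathsf H_\ell$ be the sum of the column spaces of $\cB_{(\ell)}$ and $\cB^*_{(\ell)}$. It has dimension at most $2K$, is supported on at most $2s$ coordinates, and is invariant under $P_\ell$. The matrices $\Delta_i,A_i^0,A_i^1,A_i^2$ have columns in $\mathsf H_1$ and rows in $\mathsf H_2$, and hence so does $E_i$. Thus $\cA^\ell_{(\ell)}$ has at most $2s$ nonzero rows. Also $\rank(A_i^0)\le2r$. By the Cauchy--Schwarz inequality, $\cA^\ell\in\omega\mathsf T_\ell$ for $\ell=0,1,2$.

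Let $\bar P_\ell$ project onto $\mathsf H_\ell$. Then $\tr\bar P_\ell=\|\bar P_\ell\|_\F^2\le2K$ and $\|\bar P_\ell\|_1\le2s\sqrt{2K}$. So $W=\bar P_1\otimes\bar P_2$ lies in $\mathsf W$. Since $W$ fixes every $\vc(E_i)$, we have $\cE\in\|\cE\|_n\mathsf V\subset2\omega\mathsf V$.

Under Assumption~\ref{as:signal}, we use the standard second-order bound for low-rank matrices (cf.\ Wei et al., 2016). Write $S=\cB^*_{(\ell)}$, with pseudoinverse $S^+$. We have $P_\ell^\perp S=P_\ell^\perp\Delta_{(\ell)}$ and $SQ_\ell^\perp=\Delta_{(\ell)}Q_\ell^\perp$, so
\[
\cE^\ell_{(\ell)}=P_\ell^\perp SS^+SQ_\ell^\perp=P_\ell^\perp\Delta_{(\ell)}S^+\Delta_{(\ell)}Q_\ell^\perp.
\]
Since $\|S^+\|\le(n\lambda)^{-1/2}$, it follows that $\|\cE^\ell\|_n\le\omega^2/\sqrt\lambda$. Hence $\|\cE\|_n\le2\zeta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
Here $\|\widehat\cB-\cB^*\|_n\le\sqrt\lambda/3$. Weyl's inequality gives (i). It also gives $\sum_i\{\sigma_k(\widehat B_i)-\sigma_k(B_i^*)\}^2\le n\lambda/9$ for each $k$, which implies (ii). In (iii), sparsity holds because $\widehat\cB\in\mathsf B$. By the optimality of the truncated singular value decomposition,
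\[
\sqrt{n\lambda}\,\|(I-UU^\top)C^*\|_\F\le\|(I-UU^\top)\cB^*_{(1)}\|_\F\le2\sqrt n\,\|\widehat\cB-\cB^*\|_n.
\]
The same holds for $V$.
\end{proof}

\subsection{Auxiliary Lemmas}

Below, $Z_1,\dots,Z_n$ are independent $p\times p$ standard Gaussian matrices. The first lemma is of a known type (Haagerup and Thorbj{\o}rnsen, 1999), and we include a short proof.

\begin{lemma}\label{lem:kron}
For every $\beta\in\R^n$, $\ \E\|\sum_i\beta_i(Z_i\otimes Z_i-\E Z_i\otimes Z_i)\|\lesssim p\|\beta\|_2$.
\end{lemma}

\begin{proof}
Let $Z_i'$ be independent copies, and put $S_i=(Z_i+Z_i')/\sqrt2$ and $S_i'=(Z_i-Z_i')/\sqrt2$. These are again independent standard Gaussian matrices, and
\[
Z_i\otimes Z_i-Z_i'\otimes Z_i'=S_i\otimes S_i'+S_i'\otimes S_i.
\]
By Jensen's inequality, the expectation in the lemma is at most $2\E\|M\|$, where $M=\sum_iA_i\otimes S_i'$ and $A_i=\beta_iS_i$.

Condition on the $A_i$. By Wick's formula,
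\[
\E\tr(MM^\top)^k=\sum_\pi w(\pi)\sum_{i\sim\pi}\tr\bigl(A_{i_1}A_{i_2}^\top\cdots A_{i_{2k}}^\top\bigr).
\]
Here $\pi$ runs over the pairings of $2k$ positions, and $i\sim\pi$ means that paired positions carry equal indices. The weight $w(\pi)\ge0$ counts the row and column indices compatible with $\pi$, and $\sum_\pi w(\pi)=\E\tr(Z_1Z_1^\top)^k\le p\,\E\|Z_1\|^{2k}$. Each inner sum is at most $p(\sum_i\|A_i\|^2)^k$. Taking $k=p$ and using (F3), the conditional mean of $\|M\|$ is at most $C(p\sum_i\|A_i\|^2)^{1/2}$. Finally, $\E\|A_i\|^2\lesssim\beta_i^2p$.
\end{proof}

\begin{lemma}\label{lem:width}
For fixed weights $a_i\ge0$, let $a_{\max}=\max_ia_i$, $\bar a=(n^{-1}\sum_ia_i^4)^{1/4}$ and
\[
w_a(\mathsf K)=\E\sup_{\cA\in\mathsf K}n^{-1/2}\Bigl|\sum_ia_i\ip{Z_i}{A_i}\Bigr|.
\]
Then $w_a(\mathsf S)\lesssim\bar a\sqrt{nrK}+a_{\max}\sqrt D$ and $w_a(\mathsf V)\lesssim\bar a\sqrt{n\bar d}$.
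\end{lemma}

\begin{proof}
Let $\|H\|_{(r)}$ be the maximum of $\ip H{H'}$ over $\rank(H')\le r$ and $\|H'\|_\F\le1$. This norm is at most $\min(\|H\|_\F,\sqrt r\|H\|)$. Let $\mathsf U$ be the set of $p\times K$ matrices with operator norm at most one and at most $s$ nonzero rows. By the Cauchy--Schwarz inequality, the supremum over $\mathsf S$ is at most
\[
\sup_{U,V\in\mathsf U}f(U,V),\qquad f(U,V)=\Bigl(\sum_ia_i^2\|U^\top Z_iV\|_{(r)}^2\Bigr)^{1/2}.
\]
For fixed $(U,V)$, $f$ is $a_{\max}$-Lipschitz in $(Z_i)$ and has mean at most $C\bar a\sqrt{nrK}$. Take a $1/4$-net in operator norm on each support of size $s$. The union of these nets has at most $\binom ps9^{sK}\le e^{3D}$ points. As $f$ is a seminorm in each argument, its supremum is at most twice its maximum over pairs of net points. Now (F3) gives the first bound.

For the second, put $z_i=\vc(Z_i)$ and $H=\sum_ia_i^2(z_iz_i^\top-I)$. Realignment preserves inner products, so
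\[
w_a(\mathsf V)^2\le\E\sup_{W\in\mathsf W}\sum_ia_i^2z_i^\top Wz_i\le4K^2n\bar a^2+\min\bigl\{2K\,\E\|H^\sharp\|,\ 8Ks^2\,\E\|H\|_\infty\bigr\}.
\]
Lemma~\ref{lem:kron} gives $\E\|H^\sharp\|\lesssim p\sqrt n\,\bar a^2$. By Bernstein's inequality for weighted sums, each of the $p^4$ entries of $H$ has sub-exponential norm at most $C\sqrt n\,\bar a^2$. Hence $\E\|H\|_\infty\lesssim\log(ep)\sqrt n\,\bar a^2$. The right side is therefore at most $C\bar a^2(nK^2+K\nu\sqrt n)$.
\end{proof}

\section{Analysis of the Subspace Refinement}

\subsection{Proof of Theorem~\ref{thm:refine}}

Rescale the responses so that $\lambda=1$. Then $b^2,\sigma^2,K\le\mu_0$. In this proof, $C$ does not depend on $(m_0,\delta_0,C_1)$, while $C'$ may depend on $m_0$. We choose $m_0$ and $\delta_0\le1/2$ first, and then $C_1\ge1$. Step 1 checks the allocation of blocks. Steps 2 to 5 show that one iteration halves the error.

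\medskip\noindent\textit{Step 1.} (Allocation)

\noindent By the definition of $J$, $\delta_{J-k}^2\ge4^{k-1}\cdot8C_1\sigma^2u/N$ for $1\le k\le J$. Hence
\[
\sum_{t<J}N_t\le C_1J(u+J)+\frac N8\sum_{k\ge1}(1+k)4^{1-k}\le2C_1uJ^2+\frac N2.
\]
Also $J\le C\{\Lambda+\log(N/u)\}$. So $\sum_tN_t\le N$ once $N/(u\Lambda^2)$ is large enough, and the assignment probabilities are valid.

For block $k$, let $B_k^*$ be the coefficient matrix of its individual, and put $G_k^*=C^{*\top}B_k^*R^*$. Sums over $k$ will run over group $t$. The expected size of this group is $N_t$. By Assumption~\ref{as:signal}, the expectations of $\sum_kG_k^*G_k^{*\top}$ and $\sum_kG_k^{*\top}G_k^*$ are at least $N_tI$. The group size and the entries of these matrices are sums of independent bounded variables with variance at most $CN_t$. By Bernstein's inequality for bounded variables, with probability at least $1-Ce^{-cN_t}\ge1-e^{-u_t}$,
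\begin{equation}\label{eq:group}
\text{group $t$ has at most $2N_t$ blocks},\qquad\sum_kG_k^*G_k^{*\top}\succeq\frac{N_t}2I,\qquad\sum_kG_k^{*\top}G_k^*\succeq\frac{N_t}2I.
\end{equation}
Condition on an assignment that satisfies \eqref{eq:group} for all $t$, and on the data of the groups before $t$. The current pair $(U,V)$ is then fixed, and the blocks of group $t$ are independent. Suppose $\rho(U,V)\le\delta$, where $\delta=\delta_t$.

\medskip\noindent\textit{Step 2.} (Linearization)

\noindent The singular values of $U^\top C^*$ and $V^\top R^*$ are at least $\sqrt{1-\delta^2}$. Define
\[
A_1^*=C^*(U^\top C^*)^{-1}-U=(I-UU^\top)C^*(U^\top C^*)^{-1},
\]
and define $A_2^*$ in the same way from $(V,R^*)$. Each has at most $2s$ nonzero rows, and $a^*=(A_1^*,A_2^*)\in2\delta\mathsf A$. With $G_k=U^\top B_k^*V$, we have the exact identity
\[
B_k^*=(U+A_1^*)G_k(V+A_2^*)^\top=UG_kV^\top+T_ka^*+E_k,
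\]
where
\[
E_k=A_1^*(G_k-\widehat G_k)V^\top+U(G_k-\widehat G_k)A_2^{*\top}+A_1^*G_kA_2^{*\top}.
\]
The projection $\Pi_k$ annihilates $\fX_k(UG_kV^\top)$. So $\Pi_ky_k=\Pi_k(\fX_kT_ka^*+\fX_kE_k+\varepsilon_k)$, where $\varepsilon_k$ is the noise vector.

Put $Q(a)=\sum_k\|\Pi_k\fX_kT_ka\|_2^2$ and $S(a)=\sum_k\ip{\Pi_k\fX_kT_ka}{\varepsilon_k}$. Let $h=(\widehat A_1,\widehat A_2)-a^*$, which lies in $4\delta\mathsf A$. Compare the objective at its minimizer and at $a^*$, and use $2\ip xy\le\|x\|_2^2/2+2\|y\|_2^2$. This gives
\begin{equation}\label{eq:basic}
Q(h)\le4\sum_k\|\fX_kE_k\|_2^2+4|S(h)|.
\end{equation}

\medskip\noindent\textit{Step 3.} (Expectations)

\noindent By Lemma~\ref{lem:core}, $\E\|\widehat G_k-G_k\|_\F^2\le C(\delta^2+1/m_0)\le1/32$, for large $m_0$ and small $\delta_0$. Also $\|E_k\|_\F\le2\delta\|\widehat G_k-G_k\|_\F+4b\delta^2$, and $E_k$ is independent of $\fX_k$. Therefore
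\begin{equation}\label{eq:bias}
\sum_k\E\|\fX_kE_k\|_2^2\le Cm_0N_t\delta^2(\delta^2+1/m_0).
\end{equation}

Fix $a\in\mathsf A$. The matrix $T_ka$ is orthogonal to $\mathsf F$. Condition on $\widehat G_k$ and apply (F4) to the span of $\mathsf F$ and $T_ka$. For large $m_0$, with probability at least $1/2$,
\[
\|\Pi_k\fX_kT_ka\|_2^2=\min_{F\in\mathsf F}\|\fX_k(T_ka+F)\|_2^2\ge\frac{\alpha m_0}2\|T_ka\|_\F^2.
\]
The two summands of $T_ka$ are orthogonal, so
\[
\|T_ka\|_\F^2\ge\tfrac12\|A_1G_k\|_\F^2+\tfrac12\|G_kA_2^\top\|_\F^2-\|a\|^2\|\widehat G_k-G_k\|_\F^2.
\]
Since $G_k=(U^\top C^*)G_k^*(R^{*\top}V)$, \eqref{eq:group} shows that $\sum_kG_kG_k^\top$ and $\sum_kG_k^\top G_k$ are at least $(1-\delta^2)^2N_tI/2\succeq N_tI/4$. Hence
\begin{equation}\label{eq:EQ}
\E Q(a)\ge\frac{\alpha m_0}4\Bigl(\frac{N_t}8-\frac{2N_t}{32}\Bigr)\|a\|^2=\frac{\alpha m_0N_t}{64}\|a\|^2.
\end{equation}

\medskip\noindent\textit{Step 4.} (Uniform deviations)

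\noindent Consider the pairs $(A_1,0)$ and $(0,A_2)$ of norm at most one that are supported on $s$ rows. Take a $1/2$-net on each support, and let $\mathsf N$ be the union of these nets and $\{0\}$. Then $\log|\mathsf N|\le CD$. A unit ball lies in twice the convex hull of any $1/2$-net of it. So (F5) gives $\mathsf A\subset12\conv(\mathsf N)$.

For $a\in\mathsf N$, we always have $\|T_ka\|_\F\le2b$ and $\|E_k\|_\F\le C\delta$. Therefore, for $a,a'\in\mathsf N$, the variables
\[
\ip{\Pi_k\fX_kT_ka}{\Pi_k\fX_kT_ka'},\qquad\sigma^{-1}\ip{\Pi_k\fX_kT_ka}{\varepsilon_k},\qquad\delta^{-2}\|\fX_kE_k\|_2^2
\]
have sub-exponential norms at most $C'$. They are independent across blocks, and the second is centered. Apply (F4) with a union bound over $\mathsf N\times\mathsf N$, noting that $N_t\ge u_t\ge D$. By linearity and bilinearity, the bounds extend to the convex hull. With $\Gamma=C'\sqrt{N_tu_t}$, and with probability at least $1-e^{-u_t}$,
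\[
\sup_{\mathsf A}|Q-\E Q|\le\Gamma,\qquad\sup_{\mathsf A}|S|\le\sigma\Gamma,\qquad\sum_k\bigl(\|\fX_kE_k\|_2^2-\E\|\fX_kE_k\|_2^2\bigr)\le\delta^2\Gamma.
\]
Together with \eqref{eq:basic}--\eqref{eq:EQ} and the definition of $N_t$, these bounds give
\[
\|h\|^2\le C\delta^2(\delta^2+1/m_0)+C'(\delta^2+\sigma\delta)\sqrt{u_t/N_t}\le\delta^2\bigl\{C(\delta_0^2+1/m_0)+2C'/\sqrt{C_1}\bigr\}.
\]
Choosing $m_0$ and $\delta_0$, and then $C_1$, we obtain $\|h\|\le\delta/4$.

\medskip\noindent\textit{Step 5.} (Thresholding and conclusion)

\noindent The matrix $U+A_1^*$ has at most $s$ nonzero rows, and its singular values are at least one. The thresholded version of $U+\widehat A_1$ lies within $2\|\widehat A_1-A_1^*\|_\F<1$ of it, and so has full column rank. Since $C^*=(U+A_1^*)U^\top C^*$, the new basis $U_+$ satisfies
\[
\|(I-U_+U_+^\top)C^*\|_\F\le2\|\widehat A_1-A_1^*\|_\F.
\]
The same holds for $V_+$. Hence $\rho(U_+,V_+)\le2\|h\|\le\delta_{t+1}$.

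The total failure probability is at most $2\sum_{t<J}e^{-u_t}\le2e^{-u}$. Outside the failure event, $\rho(\widehat C,\widehat R)^2\le\delta_J^2<8C_1\sigma^2u/N$, and $N\ge nm/(4m_0)$.\qed

\subsection{Proof of Corollary~\ref{cor:linear}}

For large $C$, Corollary~\ref{cor:rank} identifies $(K_1,K_2)$ and gives a sparse start with $\rho\le\delta_0$. This start is independent of the second part of the sample. Since $u\le n+2K\nu$, the sample size conditions of Theorem~\ref{thm:refine} hold, and the first bound follows.

Apply Lemma~\ref{lem:core} to the third part, with $m'=\lfloor m/3\rfloor$. We have $b^2\rho^2\lesssim\sigma^2(D+n)/(nm)$. Because $m'\ge C\Lambda$, we also have $b^2e^{-cm'}\le\sigma^2e^{-cm'/2}\lesssim\sigma^2/m$. This gives the second bound.\qed

\subsection{An Auxiliary Lemma}

\begin{lemma}\label{lem:core}
Fix $(U,V)$, and let $\widehat G$ be the core fit from $m'\ge C$ observations of individual $i$. With $G=U^\top B_i^*V$,
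\[
\E\|\widehat G-G\|_\F^2\le\E\|U\widehat GV^\top-B_i^*\|_\F^2\lesssim b^2\rho(U,V)^2+\sigma^2/m'+b^2e^{-cm'}.
\]
\end{lemma}

\begin{proof}
The residual $H=B_i^*-UGV^\top$ is orthogonal to $\mathsf F$, and $\|H\|_\F\le b\rho(U,V)$. So the middle term equals $\E\|\widehat G-G\|_\F^2+\|H\|_\F^2$.

Let $\fX$ be the design map, and let $P$ project onto $\fX(\mathsf F)$. The fitted values are the projection of $Py$ onto a convex set that contains $\fX(UGV^\top)$. Such a projection is nonexpansive, so
\[
\|\fX\{U(\widehat G-G)V^\top\}\|_2\le\|\fX H\|_2+\|P\varepsilon\|_2.
\]
We have $\E\|\fX H\|_2^2\le\kappa^2m'\|H\|_\F^2$ and $\E\|P\varepsilon\|_2^2\le\sigma^2K^2$. By (F4), with probability at least $1-2e^{-cm'}$, the left side is at least $\sqrt{\alpha m'/2}\,\|\widehat G-G\|_\F$. On the remaining event, use $\|\widehat G-G\|_\F\le2b$.
\end{proof}

\section{Proofs of the Lower Bounds}

\subsection{Proof of Theorem~\ref{thm:minimax}}

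In both models, the Kullback--Leibler divergence between the laws under $\cB$ and $\cB'$ is at most $nm\|\cB-\cB'\|_n^2/(2\sigma^2)$. In the logistic model, this follows from $g''\le1/4$.

We use Theorem 2.5 of Tsybakov (2009) in the following form. Suppose that a base point and $M\ge2$ alternatives are pairwise $2\eta$-separated. If each alternative has divergence at most $(\log M)/16$ from the base point, then every estimator errs by at least $\eta$ with probability at least $c$ at one of these points.

We also use two forms of the Varshamov--Gilbert bound (Massart, 2007, Lemmas 4.7 and 4.10). There are $M\ge\max(2,e^{ck})$ normalized sign vectors in $\R^k$ that are $c$-separated. For $k\le p'/8$, there are $M\ge\max(2,e^{ck\log(ep'/k)})$ unit vectors in $\R^{p'}$ that are $k$-sparse and $c$-separated.

\medskip\noindent\textit{Step 1.} (Base point)

\noindent Let $G_i^0$ be the $K\times K$ diagonal matrix with the value $\theta=b/(2\sqrt r)$ in positions $(i-1)r+1,\dots,ir$ modulo $K$, and zero elsewhere. Each position is used between $nr/(2K)$ and $2nr/K$ times. So $\|G_i^0\|_\F=b/2$ and
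\begin{equation}\label{eq:base}
4n\lambda I\preceq\sum_i(G_i^0)^2\preceq16n\lambda I.
\end{equation}
The base tensor has $G_i^0$ in the upper left corner of slice $i$, and zeros elsewhere.

\medskip\noindent\textit{Step 2.} (Perturbing the cores)

\noindent Add $\pm c_1\sigma/\sqrt m$ to each of the $rK$ entries in the nonzero columns of each $G_i^0$, where $c_1\le1$. Every slice still has rank at most $r$, and it moves by at most $\sqrt\lambda\le\theta/2$ in Frobenius norm. By \eqref{eq:base} and Weyl's inequality, the perturbed tensor lies in the class. Moreover, each slice has $r$ singular values in $[\theta/2,3\theta/2]$, and each unfolding has $K$ singular values in $[\sqrt{n\lambda},5\sqrt{n\lambda}]$. These are the properties used in Remark~\ref{rem:false}.

Choose the signs from a packing in dimension $nrK$. The squared separation is of order $c_1^2\sigma^2rK/m$, and the divergence is at most $c_1^2nrK/2$. For small $c_1$, this gives the lower bound $c\sigma^2rK/m$.

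\medskip\noindent\textit{Step 3.} (Perturbing a shared factor)

\noindent Let $\cB_A$ have slices $\binom IAG_i^0[I,0]$, where $A\in\R^{(p-K)\times K}$ has at most $s-K$ nonzero rows and
\[
\|A\|_\F^2=\eta^2=\frac{c_1^2\sigma^2D}{\lambda nm}\le1.
\]
The singular values of $\binom IA$ lie in $[1,\sqrt2]$, so $\cB_A$ lies in the class.

Sign matrices on $s-K\ge s/2$ fixed rows give a $c\eta$-separated family with $\log M\ge csK$. If $p-K<8(s-K)$, then $D\lesssim sK$. Otherwise, sparse vectors placed in the first column of $A$ give such a family with $\log M\ge cs\log(ep/s)$. In all cases, the larger family has $\log M\ge cD$.

By \eqref{eq:base}, $\|\cB_A-\cB_{A'}\|_n^2$ lies between $4\lambda\|A-A'\|_\F^2$ and $16\lambda\|A-A'\|_\F^2$. In particular, the divergence from the base point is at most $8c_1^2D$. The $\sin\Theta$ distance between the column spaces is
\[
\|(I+A'A'^\top)^{-1/2}(A-A')(I+A^\top A)^{-1/2}\|_\F\ge\tfrac12\|A-A'\|_\F.
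\]
For small $c_1$, this proves the subspace bound and the coefficient bound $c\sigma^2D/(nm)$. The larger of the two coefficient bounds is at least $c\sigma^2d/(2m)$.\qed

\subsection{Proof of Theorem~\ref{thm:lowdeg}}

Let $\Phi$ be the projection of $d\mathbb P/d\mathbb Q$ in $L^2(\mathbb Q)$ onto polynomials of degree at most $L$. By the Cauchy--Schwarz inequality, it suffices to prove $\E_{\mathbb Q}\Phi^2-1\le x^2/(1-x^2)$.

Given $(e,v_1,v_2)$, the variables $Y_{ij}/\tau$ and $v_1^\top X_{ij}v_2$ are standard normal with correlation $e_i\mu^{-1/2}$. By Mehler's formula, the likelihood ratio of one observation is
\[
\sum_{k\ge0}(e_i\mu^{-1/2})^kh_k(Y_{ij}/\tau)\,h_k(v_1^\top X_{ij}v_2),
\]
where the $h_k$ are the orthonormal Hermite polynomials. The $k$th term has degree $2k$ and is orthogonal to all polynomials of lower degree. Let primes denote an independent copy of the parameters, and put $\vartheta=\ip{v_1}{v_1'}\ip{v_2}{v_2'}$. Then
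\[
\E_{\mathbb Q}\Phi^2=\E\sum_{(k_{ij}):\ \sum k_{ij}\le L/2}\ \prod_{i,j}(e_ie_i'\vartheta/\mu)^{k_{ij}}.
\]
Averaging over the signs leaves only the arrays in which every $\sum_jk_{ij}$ is even. Such an array with total $2k$ arises by choosing $k$ times an individual and an ordered pair of its observations. There are therefore at most $(nm^2)^k$ of them, and
\begin{equation}\label{eq:ld}
\E_{\mathbb Q}\Phi^2-1\le\sum_{1\le k\le L/4}(nm^2/\mu^2)^k\bigl(\E\ip{v_1}{v_1'}^{2k}\bigr)^2.
\end{equation}

Let $H$ be the number of coordinates common to the supports of $v_1$ and $v_1'$. Given $H$, the variable $s\ip{v_1}{v_1'}$ is a sum of $H$ independent signs, so its $2k$th moment is at most $(2k-1)!!\,H^k\le(kH)^k$. The $j$th factorial moment of the hypergeometric variable $H$ is at most $(s^2/p)^j$. The number of partitions of $k$ items into $j$ classes is at most $\binom kjk^{k-j}$. Hence $\E H^k\le(s^2/p+k)^k$, and
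\[
\E\ip{v_1}{v_1'}^{2k}\le\Bigl(\frac kp+\frac{k^2}{s^2}\Bigr)^k\le\Bigl\{\frac{2k^2}{\min(p,s^2)}\Bigr\}^k.
\]
Since $2k^2\le L^2$, the sum in \eqref{eq:ld} is at most $\sum_{k\ge1}x^{2k}$.\qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Agterberg, J. (2026). Statistically and computationally optimal estimation and inference of common subspaces. arXiv:2606.06483.

Argyriou, A., Evgeniou, T. and Pontil, M. (2008). Convex multi-task feature learning. \emph{Mach. Learn.} 73.

Boursier, E., Konobeev, M. and Flammarion, N. (2022). Trace norm regularization for multi-task learning with scarce data. arXiv:2202.06742.

Cai, T., Chakraborty, A. and Kpotufe, S. (2026). The geometry of multitask learning: Sharp rates for shared subspace estimation. arXiv:2610.40713.

Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. \emph{Econometrica} 60.

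Chen, K. and Wu, L.-A. (2003). A matrix realignment method for recognizing entanglement. \emph{Quantum Inf. Comput.} 3.

d'Aspremont, A., El Ghaoui, L., Jordan, M. I. and Lanckriet, G. (2007). A direct formulation for sparse PCA using semidefinite programming. \emph{SIAM Rev.} 49.

Haagerup, U. and Thorbj{\o}rnsen, S. (1999). Random matrices and $K$-theory for exact $C^*$-algebras. \emph{Doc. Math.} 4.

Hopkins, S. B., Shi, J. and Steurer, D. (2015). Tensor principal component analysis via sum-of-squares proofs. \emph{Conference on Learning Theory}.

Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

Luo, Y. and Zhang, A. R. (2024). Tensor-on-tensor regression: Riemannian optimization, over-parameterization, statistical-computational gap and their interplay. \emph{Ann. Statist.} 52.

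Massart, P. (2007). \emph{Concentration Inequalities and Model Selection}. Springer.

Niu, X., Su, L., Xu, J. and Yang, P. (2024). Learning with shared representations: Statistical rates and efficient algorithms. arXiv:2409.04919.

Plan, Y. and Vershynin, R. (2013). One-bit compressed sensing by linear programming. \emph{Comm. Pure Appl. Math.} 66.

Rudolph, O. (2005). Further results on the cross norm criterion for separability. \emph{Quantum Inf. Process.} 4.

Talagrand, M. (2014). \emph{Upper and Lower Bounds for Stochastic Processes}. Springer.

Thekumparampil, K. K., Jain, P., Netrapalli, P. and Oh, S. (2021). Sample efficient linear meta-learning by alternating minimization. arXiv:2105.08306.

Tripuraneni, N., Jin, C. and Jordan, M. I. (2021). Provable meta-learning of linear representations. \emph{International Conference on Machine Learning}.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

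Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Wang, D., Zhang, X., Li, G. and Zhang, W. (2025). High-dimensional low-rank matrix regression with unknown latent structures. arXiv:2510.22106.

Wei, K., Cai, J.-F., Chan, T. F. and Leung, S. (2016). Guarantees of Riemannian optimization for low rank matrix recovery. \emph{SIAM J. Matrix Anal. Appl.} 37.

Zhang, A. R., Luo, Y., Raskutti, G. and Yuan, M. (2020). ISLET: Fast and optimal low-rank tensor regression via importance sketching. \emph{SIAM J. Math. Data Sci.} 2.

\endgroup
\end{document}
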